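# Maximum-Entropy and Worst-Case Properties of Wrapped Gaussian Phase Noise Under a Quadratic Variation Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

The wrapped Gaussian distribution does not maximize entropy for a given circular variance or second moment. Goebel, Essiambre, Kramer, Winzer and Hanik asked whether it does so under some other natural constraint. We consider phases built from independent increments whose mean quadratic variation is at most $\sigma^2$. The wrapped Gaussian is shown to have the largest entropy for every $\sigma$ if the phase jumps have a symmetric unimodal density, and for arbitrary jumps if $\sigma$ is below an absolute constant or $\sigma^2\ge5$. Under the same assumptions, it minimizes the capacity of the memoryless partially coherent channel at every signal-to-noise ratio (SNR). For arbitrary jumps and every $\sigma$, both statements hold if a jump of size $u$ is charged $u^2+C_0u^4$, with $C_0$ an absolute constant. No charge that falls below $u^2$ gives maximum entropy for all $\sigma$, and neither does any finite set of moment constraints.

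## I. Introduction

On the real line, the Gaussian distribution plays three roles at once. It is the law of Brownian motion, it has the largest entropy for a given variance, and it is the additive noise of given power that minimizes capacity [2], [3]. On the circle these roles come apart. Brownian motion gives the wrapped Gaussian distribution. Maximizing entropy gives the von Mises distribution if the circular variance is fixed, and a truncated Gaussian if the second moment is fixed [1], [4].

The wrapped Gaussian is nevertheless a standard model of phase noise. Goebel *et al.* [1] used it to compute information rates of partially coherent channels. They closed their paper with two questions: does it maximize entropy under a natural circular constraint, and does it share other properties of the normal distribution?

Much is known about capacity when the phase noise law is specified. Katz and Shamai [5] studied the optimal input, Lapidoth [6] found the high-SNR asymptotics, and [7]–[9] give bounds for Wiener phase noise. These results do not identify a worst law. Koch and Lapidoth [10] proved a worst-case property of Gaussian fading, but it concerns only the pre-log. To our knowledge, the best entropy bound available under the constraint used below was the truncated Gaussian bound of [1]. That bound exceeds the entropy of the wrapped Gaussian for every $\sigma$ and is trivial for $\sigma^2\ge\pi^2/3$.

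We apply the second-moment constraint of [1] to the *increments* of the phase, as explained in Section II. Constraining the summands of a random variable is also how the Poisson law becomes a maximum-entropy law [11], [12]. In Section III, we prove that the wrapped Gaussian has maximum entropy for every noise strength when the jumps are symmetric and unimodal. We then allow arbitrary jumps, such as cycle slips, when the noise is weak ($\sigma\le\sigma_0$) or strong ($\sigma^2\ge5$). For arbitrary jumps at intermediate strengths, we obtain the result only with an extra fourth-order charge on the jumps.

These inequalities survive the addition of an independent von Mises angle. In Section IV, we combine this fact with the polar decomposition of [1] to get a capacity lower bound that is attained at every SNR. Section V shows that three simpler constraints fail. The Appendix reviews the facts about circular distributions that we use.

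## II. A Quadratic Variation Constraint

We identify the circle with $(-\pi,\pi]$ and write $\hat\mu(k)=\int e^{jk\theta}\mu(d\theta)$. Entropy $h$ and divergence $D$ are in nats, and $h=-\infty$ for a law without a density. The wrapped Gaussian density $\gamma_t$ has $\hat\gamma_t(k)=e^{-tk^2/2}$. The von Mises density is $m_\kappa\propto e^{\kappa\cos\theta}$, and $m_\infty$ is the point mass at $0$.

### A. Infinitely Divisible Phase Noise

A phase with stationary independent increments is described, up to a rotation, by a diffusion coefficient $a\ge0$ and a jump measure $\nu$ on $[-\pi,\pi]\setminus\{0\}$ [13]. Its law $\mu$ at time one satisfies

$$
\hat\mu(k)=\exp\Big(-\tfrac12ak^2+\int(e^{jku}-1-jku)\,\nu(du)\Big).\tag{1}
$$

Its mean *quadratic variation* is

$$
Q=a+\int u^2\,\nu(du)<\infty .\tag{2}
$$

This is the limit of the expected sum of squared angular steps as the time grid is refined. It is defined on the circle itself and adds up over independent noise sources. For a Wiener phase it is proportional to the linewidth. By (1), $\mu$ is also the wrapped version of a real random variable with mean zero and variance $Q$.

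Let $\mathcal L(\sigma^2)$ be the set of laws that have a representation (1) with $Q\le\sigma^2$. We will write (1) as

$$
\hat\mu(k)=e^{-Qk^2/2+\Lambda(k)},\qquad \Lambda(k)=\int\big(e^{jku}-1-jku+\tfrac12k^2u^2\big)\nu(du).\tag{3}
$$

With $M_4=\int u^4\nu(du)$, Taylor's formula and the Cauchy–Schwarz inequality give

$$
0\le\Re\Lambda(k)\le\tfrac12Qk^2,\qquad|\Lambda(k)|\le Qk^2,\qquad|\Lambda(k)|^2\le k^6QM_4/36.\tag{4}
$$

### B. Bell-Shaped Jumps

A function on the circle is *bell-shaped* if it is even and nonincreasing on $(0,\pi]$. We say that $\mu$ has bell-shaped jumps if $\nu$ has a bell-shaped density, possibly zero or unbounded. This holds whenever a Brownian phase is run on an independent clock with stationary independent increments, because $\nu$ is then a superposition of wrapped Gaussians. The wrapped Laplace, Cauchy and symmetric stable laws are examples.

Let $\mathcal U(\sigma^2)$ consist of all mixtures of laws with bell-shaped jumps for which the average of $Q$ is at most $\sigma^2$. Mixtures cover an oscillator whose linewidth is random.

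## III. Maximum Entropy

Fix $\sigma>0$ and $\kappa\in(0,\infty]$. Throughout this section,

$$
p=m_\kappa*\gamma_{\sigma^2},\quad r=m_\kappa*\mu,\quad f=\ln p=\sum_kf_ke^{jk\theta},\quad H=p*f,\quad s^2=\sigma^2+1/\kappa .
$$

Our aim is $h(r)\le h(p)$. The case $\kappa=\infty$ is the maximum-entropy question of [1]. For any law $r$,

$$
h(p)-h(r)=D(r\|p)+\int f\,d(r-p).\tag{5}
$$

For a Gaussian on the line, $f$ is quadratic and the variance determines the last term. The following property replaces that fact. Convexity of $f'$ on a half-line is familiar from work on the Griffiths–Hurst–Sherman inequality [14], and we use a periodic analogue.

**Lemma 1.** *The function $-f''$ is bell-shaped, and $f''\ge-s^{-2}$.*

*Proof.* Let $\kappa<\infty$ and regard $f$ as a function of $t=\sigma^2\ge0$ and $\theta$. It is smooth and satisfies $\partial_tf=(f''+f'^2)/2$. Hence $w=f'''$ solves

$$
\partial_tw=\tfrac12w''+f'w'+3f''w .
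$$

By symmetry, $w=0$ at $\theta=0$ and $\theta=\pi$. At $t=0$ we have $w=\kappa\sin\theta$. The parabolic maximum principle gives $w\ge0$ on $[0,\pi]$, which is the first claim.

In particular, $f''$ is smallest at $0$ and $f''''(0)\ge0$. Thus $y=f''(0)$ satisfies $\partial_ty\ge y^2$ with initial value $-\kappa$, so $y\ge-1/(t+1/\kappa)$. The case $\kappa=\infty$ follows because $m_\kappa*\gamma_t\to\gamma_t$ with all derivatives. ∎

### A. Bell-Shaped Jumps of Any Strength

**Theorem 1.** *For all $\sigma>0$, $\kappa\in(0,\infty]$ and $\mu\in\mathcal U(\sigma^2)$, we have $\int f\,dr\ge\int f\,dp$, and therefore*

$$
h(r)\le h(p)-D(r\|p).
$$

*In particular, $\gamma_{\sigma^2}$ is the unique law of maximum entropy in $\mathcal U(\sigma^2)$.*

*Proof.* Put $F=m_\kappa*f$ and $\Phi(t)=(\gamma_t*F)(0)$. We must show that $\int F\,d\mu\ge\Phi(\sigma^2)$. Convolution preserves bell shape (see the Appendix), so $-F''$ is bell-shaped.

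First let $\mu$ have the form (1) with bell-shaped jumps. We trade diffusion for jumps, using a standard interpolation between infinitely divisible laws [15]. For $0\le\lambda\le1$, let $\mu_\lambda$ have jump measure $\lambda\nu$ and quadratic variation $Q$. Each $\mu_\lambda$ is bell-shaped. Hence $F_\lambda=\mu_\lambda*F$ is even and $F_\lambda''$ is smallest at $0$. Differentiating the Fourier series with the help of (3) gives

$$
\begin{aligned}
\frac{d}{d\lambda}F_\lambda(0)&=\int\big[F_\lambda(u)-F_\lambda(0)-\tfrac12u^2F_\lambda''(0)\big]\nu(du)\\
&=\int\!\!\int_0^{|u|}(|u|-y)\big[F_\lambda''(y)-F_\lambda''(0)\big]dy\,\nu(du)\ \ge0 .
\end{aligned}\tag{6}
$$

Thus $\int F\,d\mu\ge\Phi(Q)$.

Next, $\gamma_t*F''$ has mean zero and is smallest at $0$. Therefore

$$
\Phi'(t)=\tfrac12(\gamma_t*F'')(0)\le0,\qquad\Phi''(t)=\tfrac14(\gamma_t*F'''')(0)\ge0 .
$$

Jensen's inequality now gives $\int F\,d\mu\ge\Phi(\sigma^2)$ for mixtures, and (5) completes the proof. ∎

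### B. Arbitrary Jumps

If the jumps are skewed or concentrated on a few angles, $\mu_\lambda$ need not be bell-shaped, and the argument for (6) applies only at $\lambda=0$.

**Theorem 2.** *There is an absolute constant $\sigma_0>0$ with the following property. If $\sigma\le\sigma_0$ or $\sigma^2\ge5$, then $h(r)\le h(p)$ for all $\kappa\in(0,\infty]$ and all $\mu\in\mathcal L(\sigma^2)$. Equality holds only for $\mu=\gamma_{\sigma^2}$.*

Adding diffusion does not lower entropy, and $h(m_\kappa*\gamma_t)$ increases strictly with $t$ by (22). We may therefore assume $Q=\sigma^2$ and $\nu\ne0$, and we must prove $h(r)<h(p)$. By (3), equation (5) becomes

$$
h(p)-h(r)=D(r\|p)+T_1+R,\qquad R=\sum_kf_k\,\hat p(k)\big(e^{\Lambda(k)}-1-\Lambda(k)\big),\tag{7}
$$

where

$$
T_1=\sum_kf_k\,\hat p(k)\Lambda(k)=\int\!\!\int_0^{|u|}(|u|-y)\big[H''(y)-H''(0)\big]dy\,\nu(du)\ge0 .\tag{8}
$$

The sign holds for every $\nu$ because $-H''$ is bell-shaped. From (4),

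$$
\hat p(k)\,\big|e^{\Lambda(k)}-1-\Lambda(k)\big|\le\tfrac12\hat m_\kappa(k)|\Lambda(k)|^2,\qquad|R|\le\sigma^2M_4\sum_kk^6|f_k|\,\hat m_\kappa(k).\tag{9}
$$

We treat three ranges. Below, $A\lesssim B$ means $A\le CB$, where $C$ depends only on any order of differentiation or decay involved, unless stated otherwise.

#### 1) Strong phase noise

Let $\sigma^2\ge5$, $q=e^{-\sigma^2/2}\le0.0821$ and $\zeta=1.02\,q$. We first show that

$$
|f_k|\le f_1\zeta^{k-1}/k,\qquad k\ge1.\tag{10}
$$

For finite $\kappa$ and $n>\kappa$, replace $m_\kappa$ by the density proportional to $(1+\kappa\cos\theta/n)^n$, and call the resulting convolution $p_n$. As a Laurent polynomial in $e^{j\theta}$, this density has positive coefficients and only negative zeros. A theorem of Laguerre states that multiplying the $k$th coefficient of a real-rooted polynomial by $q^{k^2}$, $0<q\le1$, keeps all zeros real [16]. A shift of the index only rescales the variable. Hence

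$$
p_n(\theta)\propto\prod_{i=1}^n|1+z_ie^{j\theta}|^2,\qquad0<z_i<1,
$$

and the $k$th Fourier coefficient of $\ln p_n$ is $(-1)^{k-1}\sum_iz_i^k/k$. By (19),

$$
4\sum_iz_i\le\ln\frac{p_n(0)}{p_n(\pi)}\le\ln\frac{\gamma_{\sigma^2}(0)}{\gamma_{\sigma^2}(\pi)}=4\sum_{l\ge1}\operatorname{artanh}q^{2l-1}\le\frac{4q}{(1-q^2)^2}\le4\zeta .
$$

So every $z_i\le\zeta$. Letting $n\to\infty$, and then $\kappa\to\infty$ if needed, proves (10). Also $f_1>0$, since $f$ is not constant.

Now rotate $\mu$ so that $\hat\mu(1)>0$, which leaves $h(r)$ unchanged. Then

$$
\hat\mu(k)=q^{k^2}e^{\delta_k+j\beta_k},\qquad\delta_k=\int c(ku)\,\nu(du),\qquad\beta_k=\int(\sin ku-k\sin u)\,\nu(du),
$$

where $c(u)=\cos u-1+u^2/2$. Put $z=e^{\delta_1}-1>0$.

Integrating $1-\cos ku\le k^2(1-\cos u)$ twice gives $\delta_k\le k^4\delta_1$. The convex function $q^{k^2}((1+z)^{k^4}-1)$ vanishes at $z=0$ and is below one at $z=b_k:=e^{\sigma^2/(2k^2)}-1$. For $z>b_k$ we can use $|\hat\mu(k)|\le1$. In both cases,

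$$
q^{k^2}(e^{\delta_k}-1)\le z/b_k .
$$

Moreover, $|\sin ku-k\sin u|\le k^3|u|^3/6$, and $c(u)\ge u^4/36$ on $[-\pi,\pi]$. Hence $\beta_k^2\le k^6\sigma^2\delta_1\le k^6\sigma^2z$. Using (5), (10) and $\hat m_\kappa(k)\le\hat m_\kappa(1)$, we obtain

$$
h(p)-h(r)\ge2f_1\hat m_\kappa(1)\,z\Big[q-\sum_{k\ge2}\frac{\zeta^{k-1}}k\Big(\frac1{b_k}+\frac{k^6\sigma^2q^{k^2}}2\Big)\Big].
$$

The term with $1/b_2$ is at most $0.59q$. Since $1/b_k\le2k^2/5$, the terms with $1/b_k$, $k\ge3$, total at most $0.12q$. The remaining terms total less than $0.01q$. The bracket is therefore positive.

#### 2) Weak phase noise and bounded $\kappa$

Fix $\kappa_0$ and let $\kappa\le\kappa_0$. In this range, constants may depend on $\kappa_0$.

The functions $f''/\kappa$ and $(p-\frac1{2\pi})/\kappa$ are smooth in $(\kappa,\sigma^2,\theta)$, including at $\kappa=0$ and $\sigma=0$. So is their convolution $H''/\kappa^2$. At $\sigma=0$ it equals $-\kappa^{-1}\hat m_\kappa(1)\cos\theta$, and $\kappa^{-1}\hat m_\kappa(1)$ is bounded above and away from zero. Since $H$ is even, there are constants $c_1,C_1>0$ such that

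$$
H''(y)-H''(0)\ge\kappa^2(c_1-C_1\sigma^2)\,y^2,\qquad|y|\le\pi,\ \sigma\le1 .
$$

For small $\sigma$, (8) gives $T_1\gtrsim\kappa^2M_4$. Smoothness also gives $|f_k|\hat m_\kappa(k)\lesssim\kappa^2k^{-8}$ for $k\neq0$, so $|R|\lesssim\sigma^2\kappa^2M_4$ by (9). Thus (7) is positive when $\sigma$ is below a threshold that depends only on $\kappa_0$.

#### 3) Weak phase noise and large $\kappa$

We now treat $s\le s_0$, where $s_0$ is a small absolute constant. Taking $\kappa_0=2/s_0^2$ above and $\sigma_0^2\le s_0^2/2$ then completes the proof.

In this range $T_1$ can be exponentially small, so we use the divergence in (7) to absorb $R$. Suppose that $h(r)\ge h(p)$. Put

$$
\varepsilon_4=\int\min\Big(\frac{u^2}{s^2},\frac{u^4}{s^4}\Big)\nu(du),\qquad\varepsilon_3=\int_{|u|\le s}\frac{u^3}{s^3}\,\nu(du),\qquad\varepsilon=\varepsilon_4+|\varepsilon_3|>0 .
$$

We will show that $D(r\|p)\gtrsim\varepsilon^2$ and $|R|\lesssim\sqrt s\,\varepsilon^2$. Write $x=sk$. Taylor's formula gives

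$$
\big|\Lambda(k)+j\varepsilon_3x^3/6\big|\le\varepsilon_4(x^2+x^4).\tag{11}
$$

By Lemma 1, $f''+s^{-2}$ is nonnegative with mean $s^{-2}$. Also, one of $\sigma^2$ and $1/\kappa$ is at least $s^2/2$. Together with (20), these facts give

$$
|f_k|\le x^{-2}\quad(k\ne0),\qquad\hat p(k)\lesssim(1+|x|)^{-n}\quad\text{for every }n.\tag{12}
$$

Let $V\sim m_\kappa$ on $(-\pi,\pi]$ and $Z\sim\mathcal N(0,\sigma^2)$ be independent. Put $\tau^2=\sigma^2+\mathrm EV^2$, which equals $s^2+O(s^4)$ by (21). Reduction modulo $2\pi$ does not increase absolute values, so $p$ and $r$ both have second moment at most $\tau^2$.

*Step 1: The divergence controls $\varepsilon$.* Choose $k$ with $\frac12\le x\le1$. Then $\hat p(k)\ge1-k^2\tau^2/2\ge\frac13$ and $|\Lambda(k)|\le1$. Hence

$$
|\Lambda(k)|\lesssim\hat p(k)\,|e^{\Lambda(k)}-1|=|\hat r(k)-\hat p(k)|\le\|r-p\|_1 .
$$

Since $c(y)\gtrsim\min(y^2,y^4)$, we have $\varepsilon_4\lesssim\Re\Lambda(k)$. Then (11) gives $|\varepsilon_3|\lesssim|\Lambda(k)|$. By Pinsker's inequality,

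$$
\varepsilon^2\lesssim\|r-p\|_1^2\le2D(r\|p).\tag{13}
$$

*Step 2: $\varepsilon$ is small.* Put $d=\frac12\ln(2\pi e\tau^2)-h(p)$. Because $h(r)\ge h(p)$, both $p$ and $r$, viewed as laws on the line, have divergence at most $d$ from $\mathcal N(0,\tau^2)$. Thus $\|r-p\|_1^2\le8d$.

Let $L$ be the integer with $V+Z-2\pi L\in(-\pi,\pi]$. Markov's inequality gives $\Pr(|L|\ge l)\lesssim(s/l)^n$ for every $n$ and $l\ge1$. The entropy of $L$ is therefore $O(s^{20})$, and $h(p)\ge h(V+Z)-O(s^{20})$. The entropy power inequality and (21) give

$$
e^{2h(V+Z)}\ge2\pi e\big(\tau^2-O(\kappa^{-3})\big).
$$

Hence $d\lesssim\kappa^{-3}s^{-2}+s^{20}$. Since $1/\kappa\le s^2$, (13) yields

$$
\varepsilon\lesssim s^2\ \text{ always},\qquad\varepsilon\lesssim s^{11/4}\ \text{ if }\kappa>s^{-5/2}.\tag{14}
$$

*Step 3: Terms beyond second order.* Let $T_2=\frac12\sum_kf_k\hat p(k)\Lambda(k)^2$ and $k_0=1/(4s\sqrt\varepsilon)$. We show that $|R-T_2|\lesssim s\varepsilon^2$.

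For $|k|\le k_0$, (11) and (14) give $\Re\Lambda(k)\le x^2/8$. It follows that

$$
\hat p(k)\,e^{\Re\Lambda(k)}\lesssim(1+|x|)^{-12}.
$$

Indeed, the Gaussian factor of $\hat p$ supplies the decay if $\sigma^2\ge s^2/2$, and (4) and (20) supply it otherwise. By (11), (12) and (14), these frequencies contribute at most a constant times

$$
\varepsilon^3\sum_{k\ne0}x^{-2}(x^2+x^4)^3(1+|x|)^{-12}\lesssim\varepsilon^3/s\lesssim s\varepsilon^2 .
$$

For $|k|>k_0$, (9) and (11) bound each term of $R-T_2$ by a constant times $\varepsilon^2k^8|f_k|\hat m_\kappa(k)$. For these $k$ and every $n$, we have $|f_k|\hat m_\kappa(k)\lesssim(B/|k|)^n$, with $B$ chosen as follows.

- If $\kappa\le s^{-5/2}$, take $B=s^{-5/4}$ and use (12) and (20). Here $k_0\gtrsim s^{-2}$.
- If $\kappa>s^{-5/2}$, then $\sigma^2\ge s^2/2$. Take $B=s^{-2}$ and use (23). Here $k_0\gtrsim s^{-19/8}$.

In both cases $B\le s^{-2}$ and $B/k_0\lesssim s^{3/8}$. The sum over $|k|>k_0$ is thus $O(\varepsilon^2B^{10}(B/k_0)^{n-10})$, which is $O(s\varepsilon^2)$ for a large fixed $n$.

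*Step 4: $H$ is nearly quadratic.* For real $y$, put

$$
\Psi(y)=H(sy)-H(0)+y^2/2,\qquad G=\Psi'' .
$$

By Lemma 1, $G$ is even, nonnegative, and nondecreasing on $[0,\pi/s]$. We show that

$$
|G^{(n)}(y)|\lesssim\sqrt s\,(1+y^2),\qquad0\le n\le6.\tag{15}
$$

Given $V$, the function $\sin(V+Z)$ is 1-Lipschitz in $Z$ and has mean $q\sin V$, where $q=e^{-\sigma^2/2}$. Gaussian concentration and $(\ln I_0)'\le1$ give

$$
\mathrm Ee^{\lambda\sin(V+Z)}\le e^{\lambda^2\sigma^2/2}\,\frac{I_0\big(\sqrt{\kappa^2+\lambda^2q^2}\big)}{I_0(\kappa)}\le e^{\lambda^2s^2/2},
$$

where the Bessel ratio is read as one if $\kappa=\infty$. Applying the variational formula for divergence to $\lambda\sin\theta$ and optimizing over $\lambda$, we get

$$
H(0)-H(u)=D\big(p(\cdot-u)\,\|\,p\big)\ge\frac{\hat p(1)^2\sin^2u}{2s^2}.
$$

Since $\hat p(1)\ge1-\tau^2/2$ and $\sin^2u\ge u^2-u^4/3$, it follows that $\Psi(y)\lesssim s^2(y^2+y^4)$.

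For $|y|\le\pi/(2s)$, monotonicity gives $G(y)y^2/2\le\Psi(2y)$, so $G(y)\lesssim s^2(1+y^2)$. For all $y$ and every $n\ge0$, the Fourier series and (12) give $|G^{(n)}(y)|\lesssim1/s$. Together, these bounds show that $G(y)\lesssim s(1+y^2)$ everywhere. On a unit interval, sup norms satisfy the interpolation inequality

$$
\|G^{(n)}\|\lesssim\|G\|^{1-n/24}\,\|G^{(24)}\|^{n/24}+\|G\|,
$$

and (15) follows.

*Step 5: The second-order term.* Define commuting operators by $A_0\varphi=\varphi'''$ and, for $u\ne0$,

$$
A_u\varphi=\frac{\varphi(\cdot+u)-\varphi-u\varphi'-\frac12u^2\varphi''-\frac16u^3\varphi'''\,\mathbf 1_{|u|\le1}}{\min(u^2,u^4)} .
$$

In the variable $y=\theta/s$, multiplying Fourier coefficients by $\Lambda(k)$ is an operator $A$ that is a superposition of the $A_u$ with total absolute weight at most $\varepsilon$. It annihilates quadratics, so $2T_2=A^2\Psi(0)$. It therefore suffices to prove

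$$
|A_uA_v\Psi(0)|\lesssim\sqrt s\qquad\text{for }|v|\le|u| .
$$

By Taylor's formula, $|A_v\varphi(y)|$ is at most the largest value of $|\varphi''|$, $|\varphi'''|$ and $|\varphi''''|$ within distance $|v|$ of $y$. If $|u|\le1$, we apply this bound twice and use (15).

If $|u|>1$, put $g=A_v\Psi$. The same bound gives $|g(0)|,|g(u)|\lesssim\sqrt s\,u^2$. For $|v|\le1$ it also gives $|g'(0)|,|g''(0)|\lesssim\sqrt s$. For $|v|>1$ we have

$$
g'(0)=\frac1{v^2}\int_0^v\big(G(y)-G(0)\big)dy,\qquad g''(0)=\frac{G(v)-G(0)}{v^2}-\frac{G''(0)}2,
$$

which are $O(\sqrt s\,|v|)$ and $O(\sqrt s)$ by (15). In either case,

$$
A_ug(0)=\frac{g(u)-g(0)-ug'(0)}{u^2}-\frac{g''(0)}2=O(\sqrt s).
$$

Hence $|T_2|\lesssim\sqrt s\,\varepsilon^2$.

By (7), (8), (13) and Steps 3 and 5, there are absolute constants $c_2,C_2>0$ with

$$
h(p)-h(r)\ge(c_2-C_2\sqrt s)\,\varepsilon^2 .
$$

This is positive for small $s_0$, contrary to our assumption. Theorem 2 is proved. ∎

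### C. Arbitrary Jumps of Any Strength

**Corollary 1.** *There is an absolute constant $C_0$ such that $h(r)\le h(p)$ for all $\sigma>0$, all $\kappa\in(0,\infty]$, and all laws (1) with*

$$
a+\int(u^2+C_0u^4)\,\nu(du)\le\sigma^2 .
$$

*Proof.* Theorem 2 and (22) cover the cases $\sigma^2\ge5$ and $Q\le\sigma_0^2$. So let $\sigma_0^2<Q\le\sigma^2<5$, and put $\rho=\hat m_\kappa(1)$.

The density $m_\kappa*\gamma_Q$ is bounded below by an absolute constant, and each of its derivatives is $O(\rho)$. The Fourier coefficients of its logarithm are therefore $O(\rho k^{-8})$ for $k\ne0$. Applying (7)–(9) with $Q$ in place of $\sigma^2$ gives

$$
h(r)\le h(m_\kappa*\gamma_Q)+C_3\rho^2M_4
$$

for an absolute constant $C_3$. By (22),

$$
h(p)-h(m_\kappa*\gamma_Q)\ge\tfrac12e^{-5}\rho^2(\sigma^2-Q)\ge\tfrac12e^{-5}\rho^2C_0M_4 .
$$

Take $C_0=2e^5C_3$. ∎

## IV. Partially Coherent Channels

Call $\mu$ *admissible* for $\sigma$ if it meets the hypotheses of Theorem 1, Theorem 2 or Corollary 1.

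### A. Memoryless Phase Noise

Consider the channel

$$
Y=Xe^{j\Theta}+N,\qquad\Theta\sim\mu,\quad N\sim\mathcal N_{\mathbb C}(0,2\sigma_{\rm n}^2),\tag{16}
$$

where $X$, $\Theta$ and $N$ are independent and both noises are independent across channel uses. Write $I_\mu(X;Y)$ for the mutual information and $C_\mu$ for the capacity under $\mathrm E|X|^2\le P_{\rm s}$. The subscript $\gamma$ refers to $\mu=\gamma_{\sigma^2}$.

**Theorem 3.** *Let $\mu$ be admissible for $\sigma$. For every $\sigma_{\rm n}>0$, every circularly symmetric input of finite power, and every $P_{\rm s}$,*

$$
I_\mu(X;Y)\ge I_\gamma(X;Y),\qquad C_\mu\ge C_\gamma .
$$

*If $\mu\in\mathcal U(\sigma^2)$, every rate below $C_\gamma$ is achievable with a decoder that uses the wrapped Gaussian likelihood and does not know $\mu$.*

*Proof.* Given $X$, the amplitude $|Y|$ is Ricean and independent of $\Theta$. Given $X$, $\Theta$ and $|Y|$, the angle $\angle Y-\angle X-\Theta$ is von Mises with concentration $K=|X||Y|/\sigma_{\rm n}^2$, and uniform if $K=0$. In polar coordinates, the channel density is therefore

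$$
W_\mu(Y|X)=p_{\rm Rice}\big(|Y|\,\big|\,|X|\big)\cdot(m_K*\mu)(\angle Y-\angle X).\tag{17}
$$

For a circularly symmetric input, $\angle Y$ is uniform and independent of both amplitudes. The output density $p_Y$ then does not depend on $\mu$, and

$$
I_\mu(X;Y)=I(|X|;|Y|)+\ln2\pi-\mathrm E\,h(m_K*\mu).\tag{18}
$$

The first summand is the amplitude term of [1]. The rest is the sum of the phase term and mixed term II. Applying Section III to each value of $K$ proves $I_\mu\ge I_\gamma$. By concavity, a uniformly random rotation of the input does not lower mutual information, so $C_\mu\ge C_\gamma$.

A decoder with metric $W_\gamma$ achieves all rates below $\mathrm E_\mu\ln[W_\gamma(Y|X)/p_Y(Y)]$ [17]. By (17) and the first inequality of Theorem 1, this quantity is at least $I_\gamma(X;Y)$. ∎

The total information rates plotted in [1, Fig. 7] are thus lower bounds for all admissible phase noise. Once the small mixed term omitted there is restored, they cannot be improved over this class at any SNR, because $\gamma_{\sigma^2}$ is itself admissible. The decoding statement is a circular counterpart of Lapidoth's theorem on nearest neighbor decoding [3].

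### B. Random-Walk Phase Noise and Dephasing

For stationary ergodic phase noise with entropy rate $\bar h>-\infty$, Lapidoth [6] showed that

$$
C=\tfrac12\ln\big(1+2\pi^2e^{-2\bar h}\,\mathrm{SNR}\big)+o(1)\qquad\text{as }\mathrm{SNR}\to\infty .
$$

A random walk with uniform initial phase and step law $\mu$ has $\bar h=h(\mu)$. If $\mu$ is admissible and has finite entropy, the capacity of this channel minus that of the discrete-time Wiener phase noise channel therefore tends to $h(\gamma_{\sigma^2})-h(\mu)\ge0$.

Similarly, Lami and Wilde [18] showed that a bosonic dephasing channel with phase density $\mu$ has quantum and private capacity $\ln2\pi-h(\mu)$. Among admissible densities, the wrapped Gaussian minimizes both.

## V. Constraints That Fail

Our constraint concerns increments, charges the squared arc length, and requires infinite divisibility. We examine these features in turn.

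We use one elementary observation. Suppose a density that is bounded away from zero is optimal under finitely many linear constraints. Its first variation then vanishes on all bounded perturbations that preserve the constraints. Hence the first variation lies in the span of the constant function and the constraint functions.

### A. Moment Constraints

**Proposition 1.** *Fix integrable functions $g_1,\dots,g_n$. There are at most $n$ values of $t$ for which $\gamma_t$ maximizes entropy among the densities with the same values of $\mathrm Eg_1,\dots,\mathrm Eg_n$.*

*Proof.* For each such $t$, the function $\ln\gamma_t$ lies in the span of $1,g_1,\dots,g_n$. By (19), its Fourier coefficients decay like $e^{-kt/2}/k$. The functions $\ln\gamma_t$ for distinct $t$ are therefore linearly independent modulo constants. ∎

### B. Cheaper Jumps

**Proposition 2.** *Replace (2) by $a+\int\chi\,d\nu$, where $\chi\ge0$ is even and $\chi(u_0)<u_0^2$ for some $u_0\in(0,\pi]$. For all sufficiently small $\sigma$, some symmetric law (1) of total charge $\sigma^2$ has larger entropy than $\gamma_{\sigma^2}$.*

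*Proof.* Let $\nu$ put mass $\eta/2$ at each of $\pm u_0$, and let $a=\sigma^2-\eta\chi(u_0)$. With $\kappa=\infty$, the derivative of the entropy at $\eta=0$ is

$$
H(0)-H(u_0)+\tfrac12\chi(u_0)H''(0).
$$

Lemma 1 gives $H''(0)\ge-\sigma^{-2}$. As $\sigma\to0$, we have $\sigma^2f(\theta)\to-\theta^2/2$ uniformly on $[-\pi,\pi]$, so $\sigma^2(H(0)-H(u_0))\to u_0^2/2$. The derivative is therefore positive for small $\sigma$. ∎

In particular, summing the circular variances of the increments, which corresponds to $\chi(u)=2(1-\cos u)$, does not work.

### C. Finitely Many Steps

**Proposition 3.** *Let $\Theta$ be a sum of $n$ independent, identically distributed angles with a prescribed second moment on $(-\pi,\pi]$. For finite $n$, wrapped Gaussian steps never maximize $h(\Theta)$.*

*Proof.* At the step law $\gamma_t$, the first variation is $-n\,\gamma_{(n-1)t}*\ln\gamma_{nt}$. This function is smooth on the circle and, by (19), not constant. It cannot lie in the span of $1$ and $\theta^2$, because $\theta^2$ has a corner at $\pi$. ∎

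## VI. Conclusion

A bound on the mean quadratic variation makes the wrapped Gaussian both the maximum-entropy phase and the worst memoryless phase noise at every SNR. This holds for bell-shaped jumps of any strength, and for arbitrary jumps when $\sigma\le\sigma_0$ or $\sigma^2\ge5$. Within these classes, both questions of [1] have a positive answer.

Two points remain open. For arbitrary jumps and $\sigma_0<\sigma<\sqrt5$, we needed the extra charge $C_0u^4$. We expect that $C_0=0$ suffices but have not proved it, and we have not computed $\sigma_0$ or $C_0$. For random-walk phase noise, the worst-case property is established only in the high-SNR limit.

## Appendix: Review of Circular Distributions

### A. Bell-Shaped Laws

A probability law is bell-shaped if it is a mixture of uniform laws on arcs $[-b,b]$ with $0\le b\le\pi$. This class is closed under mixtures and weak limits. It is also closed under convolution, because the overlap of two arcs does not grow as their centers move apart. For the same reason, convolving a continuous bell-shaped function with a bell-shaped law gives a bell-shaped function.

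The law $m_\kappa$ is bell-shaped, and so is $\gamma_t$ by the central limit theorem. If $\nu$ has a bell-shaped density, truncating that density at height $n$ gives bell-shaped compound Poisson laws. Letting $n\to\infty$ shows that (1) is bell-shaped. On the line, these facts are due to Wintner and Medgyessy; see [19].

### B. Von Mises and Wrapped Gaussian Estimates

Jacobi's triple product gives, with $q=e^{-t/2}$,

$$
\gamma_t(\theta)\propto\prod_{l\ge1}|1+q^{2l-1}e^{j\theta}|^2,\qquad\ln\gamma_t(\theta)=\text{const}+\sum_{k\ge1}\frac{(-1)^{k-1}\cos k\theta}{k\sinh(kt/2)} .\tag{19}
$$

The coefficients $\hat m_\kappa(k)=I_k(\kappa)/I_0(\kappa)$ are positive and decrease with $|k|$. Let $\kappa\ge1$ and $V\sim m_\kappa$. Then $\mathrm E|V|^n\lesssim\kappa^{-n/2}$. The ratio $m_\kappa^{(n)}/m_\kappa$ is a combination of terms $(\kappa\sin\theta)^i(\kappa\cos\theta)^l$ with $i+2l\le n$. Hence $\|m_\kappa^{(n)}\|_1\lesssim\kappa^{n/2}$, and

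$$
\hat m_\kappa(k)\lesssim(1+|k|/\sqrt\kappa)^{-n}.\tag{20}
$$

Laplace's method gives

$$
\mathrm EV^2=\frac1\kappa+\frac1{2\kappa^2}+O(\kappa^{-3}),\qquad h(V)=\frac12\ln\frac{2\pi e}\kappa+\frac1{4\kappa}+O(\kappa^{-2}),\tag{21}
$$

so that $e^{2h(V)}/(2\pi e)=\mathrm EV^2+O(\kappa^{-3})$.

For $p=m_\kappa*\gamma_t$ with any $\kappa\in(0,\infty]$, de Bruijn's identity and the Cauchy–Schwarz inequality give

$$
\frac d{dt}h(p)=\frac12\int\frac{p'^2}p\,d\theta\ge\frac12\Big(\int p'\sin\theta\,d\theta\Big)^2=\frac12\hat m_\kappa(1)^2e^{-t}.\tag{22}
$$

Finally, for $t\le1$, termwise differentiation of the Gaussian sum that defines $\gamma_t$ gives $|\gamma_t^{(n)}|\lesssim t^{-n}\gamma_t$. Convolution with $m_\kappa$ preserves this bound. Hence $|(\ln p)^{(n)}|\lesssim t^{-n}$ for $n\ge1$, and the Fourier coefficients of $\ln p$ satisfy

$$
|f_k|\lesssim(t|k|)^{-n},\qquad k\ne0 .\tag{23}
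$$
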